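# On Single-Input Controllable Linear Systems Under Fragmented DoS Jamming: A Square Law for the Communication Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single-input controllable linear system of any order, driven through a zero-order hold over a jammed channel. The jammer sleeps for at least a fraction $\theta$ of each period $T$, but may fragment and place this time arbitrarily. The operator senses the channel, uses random draws hidden from the jammer, and leaves at least $T\theta^a$ between transmissions. We prove that, as $\theta\to0$, arbitrarily fast exponential decay in some positive moment is achievable if and only if $a>2$. The order of the moment that we obtain is small. For a prescribed order $p<1$, we show that $a\ge 2/(1-p)$ is necessary, and that this exponent is sharp for scalar plants.

## I. Introduction

A remote operator has two resources against Denial-of-Service (DoS) jamming: large inputs and frequent communication. Shisheh Foroush and Martínez [1] combine them to stabilize single-input controllable systems of order at most four, however briefly the jammer sleeps. Their main theorem requires every period to start with an uninterrupted sleep of known minimal length. It does not determine how much communication is necessary.

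Later work has weakened the assumptions on the jammer. The paper [2] treats pulse-width modulated signals that are identified online. In [3], the jammed fraction of time must satisfy a gain-dependent bound, and the pulses have a minimal length. The model of [4] instead bounds the frequency of the pulses. For that model, [5] obtains the best possible condition for periodic transmissions, using a predictor at the actuator. The adaptive design of [6] also assumes a finite attack frequency. None of these results covers a jammer that is almost always active and switches arbitrarily fast.

The closest work without a frequency bound is [7]. There, random transmission times give almost sure practical consensus of single integrators for any jammed fraction below one. On the negative side, [8] shows that constant gains cannot give arbitrary decay rates to planar systems whose input is only weakly excited.

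We keep the plant and the hold actuator of [1], allow any order, and retain only the *total* sleeping time per period. The operator senses the channel instead of knowing the jammer's schedule, and it may randomize in secret. We find the exact exponent of the communication rate needed for arbitrarily fast decay in some positive moment. For every $\epsilon>0$ and small $\theta$, a rate of order $\theta^{-2-\epsilon}$ suffices, whereas $\theta^{-2}$ suffices for no causal strategy. For the jammer of [1], a rate of order $\theta^{-1}$ is enough, so fragmentation squares the required rate. To our knowledge, both bounds are new.

Several ingredients have precedents. Moments of the form $\mathbb E|1-kH|^p$ underlie control capacity [9], and random gains hedge against an unknown holding time much as random step sizes hedge against unknown curvature [10]. Predicting an adversarial sequence at a randomly selected time is an idea of [11], [12]. Our forecasting rule combines it with capped counts, as in the proof of Frostman's lemma. Our change of coordinates is Pólya's factorization [13].

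Section II states the problem and Section III collects two preliminary results. Section IV constructs the strategy, and Section V proves the main theorem. Section VI gives two examples, and Section VII concludes.

## II. Problem Formulation

Consider the plant
$$\dot x=Ax+Bu,\qquad x(0)=x_0\in\mathbb R^n,\quad u\in\mathbb R, \tag{1}$$
with $(A,B)$ controllable. The actuator holds the last value received, and applies zero before the first transmission.

The jammer is described by the closed set $F\subset[0,\infty[$ on which it sleeps. Given $T>0$ and $\theta\in\,]0,1[$, we call $F$ *admissible* if its Lebesgue measure satisfies
$$|F\cap[kT,(k+1)T]|\ge\theta T,\qquad k=0,1,\dots \tag{2}$$
The jammer of [1] is the case $F=\bigcup_k[kT,kT+T_{\rm off}]$ with $T_{\rm off}\ge\theta T$.

A *$\delta$-strategy* is a measurable rule that decides whether to transmit at time $t$, and which value, from $x_0$, $F\cap[0,t]$ and a random seed. Its transmissions lie in $F$ and are at least $\delta$ apart. This class includes nonlinear, time-varying and dynamic state feedback, with no bound on the input. The set $F$ may depend on the strategy, but not on the seed.

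A strategy has *rate $\beta$ in the $p$-th moment* if there is a constant $\Gamma$ such that
$$\mathbb E|x(t)|^p\le \Gamma e^{-p\beta t}|x_0|^p \tag{3}$$
for all $t\ge0$, all $x_0$ and all admissible $F$.

> *[Problem formulation]:* Let $\delta=T\theta^a$. Determine the exponents $a>0$ for which there is $p>0$ such that every rate $\beta$ is achieved in the $p$-th moment by a $\delta$-strategy, once $\theta$ is small enough.

## III. Preliminaries

We take (1) in controllable canonical form. Thus $B=e_n$, and $A$ has ones on its superdiagonal and its other nonzero entries in its last row. The letters $c,C$ denote positive constants that may change from line to line, and $y_+=\max\{y,0\}$.

On a short interval, the plant is a weighted chain of integrators.

**Proposition III.1.** There are $\ell_0>0$, smooth weights $w_i:[0,\ell_0]\to[1/2,2]$ and smooth matrices $S(t)$ with $\|S(t)^{\pm1}\|\le2$ such that, for any $s\ge0$, the vector $z(t)=S(t)x(s+t)$ satisfies
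$$\dot z_i=w_i(t)z_{i-1},\quad i=1,\dots,n,\qquad z_0:=u. \tag{4}$$

*Proof.* Near $t=0$, factor $e^{At}=P(t)U(t)$, with $P$ lower triangular, $U$ unit upper triangular, and $P(0)=U(0)=I$. Differentiation gives
$$P^{-1}AP-P^{-1}\dot P=\dot UU^{-1}.$$
The left side is the state matrix in the coordinates $P^{-1}x$, and it vanishes above the superdiagonal. The right side vanishes on and below the diagonal. Only the superdiagonal remains, and its entries equal one at $t=0$. Also, $P^{-1}B=e_n/P_{nn}$. Reverse the order of the coordinates and take $\ell_0$ small. ∎

Both the operator and the jammer will use the following distribution.

**Proposition III.2.** Let $0<p<\alpha<1$, and let $\mathbb P(H>h)=h^{-\alpha}$ for $h\ge1$.

(i) If $\alpha>(1+p)/2$, then $\mathbb E|1-kH|^p\le\exp(-ck^\alpha+Ck)$ for all $k\ge0$.

(ii) If $\alpha<(1+p)/2$, there are $\omega\in\,]0,1[$ and $b_*>0$ such that, for all real $k$ and all $b\ge b_*$,
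$$\mathbb E\big[(|1-kH|-\omega|k|)_+^p\,(1-2H/b)_+\big]\ge1-Cb^{-\alpha}.$$

*Proof.* For $k>0$,
$$f(k):=\mathbb E|1-kH|^p=1+\alpha k^\alpha I(k),\qquad I(k)=\int_k^\infty\frac{|1-s|^p-1}{s^{1+\alpha}}\,ds.$$
Integrating by parts, and substituting $s\mapsto1/s$ on $[1,\infty[$, we get
$$I(0)=\frac p\alpha\int_0^1(1-s)^{p-1}\big(s^{\alpha-p-1}-s^{-\alpha}\big)\,ds.$$
Hence $I(0)$ has the sign of $(1+p)/2-\alpha$.

(i) Since $1-|1-s|^p\le s$, we have $I(k)\le I(0)+k^{1-\alpha}/(1-\alpha)$. The bound follows from $I(0)<0$.

(ii) The integrand of $I$ is negative on $]0,2[$ and positive afterwards, so $I(k)>0$ for all $k\ge0$. Moreover, $I(k)\sim k^{p-\alpha}/(\alpha-p)$ at infinity, and $f(k)\ge f(|k|)$. Thus there is $c_0>0$ with
$$f(k)\ge1+2c_0\psi(k),\qquad\psi(k)=\min\{|k|^\alpha,|k|^p\}.$$

Since $(1-y)_+^p\ge1-y$ for $y\ge0$, subtracting $\omega|k|$ lowers the expectation by at most
$$\omega|k|\,\mathbb E|1-kH|^{p-1}\le C\omega\min\{|k|,|k|^p\}.$$
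For $|k|\le1$, this inequality holds because the density of $kH$ on $[1/2,3/2]$ is at most $4$. For $|k|\ge1$, it holds because $\mathbb E|H-1/k|^{p-1}\le C$. We choose $\omega$ so that this loss is at most $c_0\psi(k)$.

The factor $(1-2H/b)_+$ causes a further loss of at most
$$\mathbb E\big[(1+|k|^pH^p)\min\{1,2H/b\}\big]\le Cb^{-\alpha}+C|k|^pb^{p-\alpha}.$$
If $|k|\ge1$, the last term is at most $c_0\psi(k)$ for large $b$. If $|k|\le1$, it is at most $c_0\psi(k)+C'b^{-\alpha}$, by the inequality $Cy^p\le c_0y^\alpha+C'$ at $y=|k|b$. ∎

## IV. Forecasting and Triggering Strategy

Proposition III.2(i) controls one integrator. To control a chain, we make each coordinate serve as a held input for the next. Every update of such an input requires a burst of transmissions, which the operator has to foresee.

In the next two results, the unit of time is $\delta$ and $N$ is a large parameter. An event is *unlikely* if its probability is at most $N^{-c}$. A quantity is *negligible* if its modulus is at most $\exp(-N^c)$. The constants, and the required size of $N$, depend only on the fixed exponents and on the order of the chain.

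A *list* is a finite increasing sequence of instants at least one unit apart. Its *span* is the time from its first instant to its last. For $1\le L\le N$, a list is *$(d,\epsilon,L)$-rich* if it has span at most $L$ and at least $N^\epsilon L^d$ instants. A *procedure* is a randomized rule that knows $L$ and the number of instants, and learns each instant when it occurs.

**Proposition IV.1.** Fix $1/2<d'<d<1$, $\epsilon\in\,]0,1]$ and $0<\lambda\le\epsilon/16$. Put
$$\Lambda=\lfloor N^\lambda\rfloor,\qquad D=\lceil\Lambda^{d'}\rceil,\qquad J=\lfloor D/2\rfloor-1.$$
There is a procedure that does the following on every $(d,\epsilon,L)$-rich list, outside an unlikely event. It announces a length $L'\in[1,N]$, and then causally selects successive sublists $V_0,\dots,V_J$ such that:

(a) each $V_j$ has $\lceil N^{\epsilon/4}(L')^{d'}\rceil$ instants and span at most $N^{-\epsilon/8}L'$;

(b) their first instants $s_j$ satisfy $s_{j+1}-s_j\ge L'$ and $s_J-s_0\le\Lambda L'$.

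*Proof.* Put the first instant at zero, and let $r$ be the least integer with $\Lambda^r>L$. The *cells of level $l$* are the intervals $[i\Lambda^l,(i+1)\Lambda^l[$. Set
$$q_l=\lceil N^{\epsilon/2}\rceil D^l,\qquad R=\Lambda^d/D.$$
For large $N$, we have $2\le\Lambda^{d-d'}/2\le R\le\Lambda$.

An instant is *$l$-counted* if it is among the first $q_l$ instants of its cell of level $l$. For $1\le l\le r$, a cell of level $l$ raises an *alarm* whenever its number of $(l-1)$-counted instants reaches a positive multiple of $q_l$. The last alarm of a cell is *false*, and the others are *true*. Alarms can be recognized as they occur, although their truth cannot.

Let $X_l,Y_l,Z_l$ be the numbers of $l$-counted instants, alarms of level $l$, and false alarms of level $l$, up to time $t$. For every $t$,
$$X_{l-1}\le q_lY_l+X_l,\qquad q_lZ_l\le X_l,\qquad X_r\le q_r. \tag{5}$$
To see this, consider a cell of level $l$ with $y$ instants that are $(l-1)$-counted. It has raised $\lfloor y/q_l\rfloor$ alarms. The remainder is at most $\min\{y,q_l\}$, which is at most its number of $l$-counted instants. A cell that has raised an alarm has $q_l$ such instants, and at most one false alarm. Finally, the whole list lies in one cell of level $r$.

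The procedure accepts each alarm of level $l$ independently with probability
$$\pi_l=R^{l-r-1}q_l/q_r,$$
and acts on the first accepted alarm, breaking ties arbitrarily. Let $W(t)=\sum_l\pi_lY_l$. By (5), $X_l\le q_r+\sum_{i>l}q_iY_i$. Summing geometric series gives, for every $t$,
$$\sum_l\pi_lZ_l\le\frac2R\,\big(1+W(t)\big). \tag{6}$$
At the end of the list, $X_0\ge N^\epsilon L^d$. Since $\Lambda^r\le\Lambda L$, we then have
$$W\ge\frac{X_0-q_r}{R^rq_r}\ge\frac{N^{\epsilon/2}}{2\Lambda}-1\ge\sqrt R.$$

Let $t_*$ be the first instant with $W\ge\sqrt R$. The jumps of $W$ are at most one. By (6), the probability of accepting a false alarm up to $t_*$ is at most $6/\sqrt R$. The probability of accepting no alarm up to $t_*$ is at most $e^{-\sqrt R}$. Outside an unlikely event, the procedure therefore acts on a true alarm.

Let its level be $l+1$, and announce $L'=\Lambda^l$. At least $Dq_l$ further $l$-counted instants lie in the same cell, whose length is $\Lambda L'$. Number them $1,2,\dots$, and draw $o$ uniformly from $\{1,\dots,q_l\}$. Let $V_j$ consist of $\nu=\lceil N^{\epsilon/4}(L')^{d'}\rceil$ consecutive numbered instants, starting with number $o+2jq_l$. All these instants exist, because $\nu\le2N^{-\epsilon/4}q_l\le q_l$.

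The $2q_l+1$ numbered instants from $s_j$ to $s_{j+1}$ meet at least three cells of level $l$. This proves (b). A gap between consecutive numbered instants lies within some $V_j$ with probability at most $\nu/q_l$. The expected sum of the spans is thus at most $2N^{-\epsilon/4}\Lambda L'$. By Markov's inequality, (a) fails with probability at most $2N^{-\epsilon/16}$. ∎

**Theorem IV.2.** Consider the chain (4) with known weights in $[1/2,2]$ and zero initial state. Fix $m\in\{0,\dots,n\}$, $d\in\,]1/2,1[$ and $\epsilon\in\,]0,1]$. For large $N$, there is a procedure, called an *$m$-step*, with the following properties.

(i) Its input is initially zero, changes only at instants of the list, and always satisfies $|u|\le N^m$. If $m\ge1$, the input is zero from the last instant on.

(ii) On every $(d,\epsilon,L)$-rich list, it *succeeds* outside an unlikely event. This means that $|z_m|\le N^\epsilon$ up to the last instant, and that $z_m-1$ and all $z_i$ with $i<m$ are negligible at that instant.

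*Proof.* For $m=0$, set $u=1$ at the first instant.

Let $m\ge1$, and choose $1/2<\alpha<d'<d$ and $0<p_0<2\alpha-1$. By induction, there is an $(m-1)$-step for the exponents $(d',\epsilon/16)$, with failure probability at most $N^{-c'}$. Apply Proposition IV.1 with
$$\lambda=\min\{c'/2,\ p_0\epsilon/32\}.$$
Outside an unlikely event, each $V_j$ is $(d',\epsilon/16,L')$-rich. Generate an independent $(m-1)$-step on each $V_j$. Denote its input by $u^{(j)}$ and the resulting coordinate $z_{m-1}$ by $\zeta_j$. Since $J+1\le\Lambda$, all these steps succeed outside an unlikely event.

*The input.* Put $G=\Lambda L'$, let $s_j'$ be the last instant of $V_j$, and define
$$h_j=\frac1G\int_{s_j}^{s_{j+1}}w_m\,dt\quad(j<J),\qquad g_j=\frac1G\int_{s_j}^{s_j'}w_m(1-\zeta_j)\,dt\quad(j\le J).$$
Let $K_0,\dots,K_{J-1}$ be independent copies of the variable $H$ of Proposition III.2, independent of all other draws. Set $K_{-1}=K_J=h_J=e_{-1}=0$ and $e_0=1$, and let
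$$e_{j+1}=(1-K_jh_j)e_j+(K_je_j-K_{j-1}e_{j-1})g_j,\qquad 0\le j\le J. \tag{7}$$
The number $v_j=K_je_j/G$ is known at time $s_j$. We apply
$$u=\sum_{j=0}^J(v_j-v_{j-1})u^{(j)},$$
saturated at $\pm N^m$ and reset to zero at the last instant of the list. If the forecast fails, these rules are simply followed for as long as the list lasts. This ensures (i).

*The error.* Condition on the draws of the forecast and of the inner steps, on the event that all of them succeed. The numbers $h_j,g_j$ are then fixed, and (a), (b) give
$$h_j\ge\frac1{2\Lambda}\quad(j<J),\qquad\sum_jh_j\le2,\qquad|g_j|\le4N^{-\epsilon/16}.$$
Write $\mu_j=\mathbb E|e_j|^{p_0}$. Since $K_j$ is independent of $e_j$ and $|\cdot|^{p_0}$ is subadditive, Proposition III.2(i) yields
$$\mu_{j+1}\le(\varphi_j+\eta)\mu_j+\eta\mu_{j-1},\qquad\varphi_j=e^{-ch_j^\alpha+Ch_j},\quad\eta=CN^{-p_0\epsilon/16}.$$
The $\varphi_j$ are bounded below by a constant $\varphi\in\,]0,1]$. Induction on $j$ therefore gives
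$$\mu_j\le(1+2\eta/\varphi^2)^j\prod_{i<j}\varphi_i.$$
Now $J\eta\to0$ and $J\ge\Lambda^{d'}/3$. Hence $\mu_j\le C$ for all $j$, and
$$\mu_{J+1}\le C\exp(-c\Lambda^{d'-\alpha}).$$
By Markov's inequality and a union bound, outside an unlikely event $e_{J+1}$ is negligible, and all $|e_j|$ and $K_j|e_j|$ are at most $N^{\epsilon/2}$. In that case $\sum_j|v_j-v_{j-1}|\le N$, so the saturation is inactive. The reset is inactive too: either $m=1$ and $v_J=0$, or $m\ge2$ and every $u^{(j)}$ ends at zero.

*The trajectory.* Free motion of the chain over $N$ time units amplifies by at most a power of $N$. Thus, from $s_j'$ to the end of the list, $\zeta_j-1$ and the lower coordinates of the $j$-th inner step remain negligible. Replacing $\zeta_j$ by $1$ after $s_j'$, for every $j$, changes
$$z_m(t)=\int^t w_m\sum_j(v_j-v_{j-1})\zeta_j$$
by a negligible amount. By (7), the modified function equals $1-e_j$ at $s_j$ and $1-e_{J+1}$ after $s_J'$. By (a), (b) and $G|v_j|\le N^{\epsilon/2}$, it is bounded by $CN^{\epsilon/2}$ throughout. Finally, the coordinates below $z_m$ end negligible, because $\sum_j(v_j-v_{j-1})=0$. This proves (ii). ∎

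We now return to the original unit of time. Let $a>2$, $\delta=T\theta^a$ and $N=T/\delta$. The *opportunities* are the instants
$$t_0=\min F,\qquad t_{j+1}=\min\{t\in F:t\ge t_j+\delta\}.$$
The intervals $[t_j,t_j+\delta[$ cover $F$. By (2), each period $[kT,(k+1)T[$ contains at least $\theta N-1=N^{1-1/a}-1$ opportunities.

**Definition IV.3 (triggering strategy).** Fix $d>1/2$ and $\epsilon>0$ with $d+4\epsilon=1-1/a$. In every period, the operator does the following with fresh random draws.

1. It groups the first opportunities into $\lceil N^{2\epsilon}\rceil$ consecutive runs, each made of $n$ consecutive lists of $\lceil N^{d+\epsilon}\rceil$ instants. It picks one run uniformly at random, in advance.
2. At the first instant $s$ of this run, it initializes a model of (4) with $z=S(0)x(s)$, continuing the weights by $1$ beyond $\ell_0$. In the time $t/\delta$, the variables $\hat z_i=\delta^{-i}z_i$ again satisfy (4).
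3. On the $m$-th list, $m=1,\dots,n$, it applies an $m$-step with parameters $(d,\epsilon,N)$, multiplied by the value of $-\hat z_m$ at the start of that list.

For small $\theta$, every period contains all these runs, and every list is $(d,\epsilon,N)$-rich. The input is zero outside the chosen run.

## V. Stability Analysis of the Triggering Strategy

**Theorem V.1.** Consider the single-input controllable system (1), of any order $n$, under the jammers (2), and let $\delta=T\theta^a$.

(i) If $a>2$, there is $p>0$, depending only on $n$ and $a$, with the following property. For every $\beta>0$ and all sufficiently small $\theta$, there is $\Gamma$ such that the strategy of Definition IV.3 satisfies
$$\mathbb E\sup_{t\ge0}e^{p\beta t}|x(t)|^p\le\Gamma|x_0|^p$$
for all $x_0$ and all admissible $F$. In particular, (3) holds and $|x(t)|=O(e^{-\beta t})$ almost surely.

(ii) There is $\beta_0>0$, depending only on the plant and on $T$, with the following property. If $0<p<1$, $0<a<2/(1-p)$ and $\theta$ is sufficiently small, then every $\delta$-strategy and every $x_0\ne0$ satisfy
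$$\sup_{F\ \rm admissible}\ \sup_{t\ge0}\ e^{p\beta_0t}\,\mathbb E|x(t)|^p=\infty.$$

Consequently, the exponents sought in Section II are exactly those with $a>2$.

*Proof of (i).* Consider the $k$-th period. By Theorem IV.2(i), each of the $n$ steps amplifies the model state by at most a power of $N$, whatever the draws. Variation of constants in (1) then gives
$$|u(t)|+|x(t)|\le N^{C_1}|x(kT)|,\qquad kT\le t<(k+1)T. \tag{8}$$
Here $C_1$ depends only on $n$, since factors depending on the plant and on $T$ are absorbed for large $N$.

At most $T/\ell_0$ runs last longer than $\ell_0$. Thus, with probability at least $1-N^{-c_1}$, the chosen run lasts at most $\ell_0$ and all its steps succeed, where $c_1$ depends only on $n$ and $a$. On this event the model is exact.

Suppose that $\hat z_1,\dots,\hat z_{m-1}$ are negligible multiples of $|x(kT)|$ before the $m$-th list. Under zero input they would remain so, and $\hat z_m$ would be constant up to such an error. By superposition, $\hat z_1,\dots,\hat z_m$ are all negligible multiples of $|x(kT)|$ after the list. By induction on $m$, the same holds for $x((k+1)T)$.

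Take $p=c_1/(2C_1)$ and use (8) on the complementary event. For large $N$,
$$\mathbb E\big[|x((k+1)T)|^p\,\big|\,x(kT)\big]\le N^{-c_1/3}|x(kT)|^p.$$
Using (8) once more, we obtain
$$\mathbb E\sup_te^{p\beta t}|x(t)|^p\le N^{pC_1}\sum_{k\ge0}e^{p\beta(k+1)T}N^{-c_1k/3}|x_0|^p.$$
The series converges once $N=\theta^{-a}$ is large enough.

*Proof of (ii).* The proof has three steps:

1. We construct a random admissible jammer that works in stages of bounded duration.
2. We bound the contraction that any strategy can achieve in one stage.
3. We pass from the ends of the stages to deterministic times.

*Step 1.* Put $\ell=\frac18\min\{\ell_0,T/2,1/20\}$ and $\beta_0=15/\ell$. Choose
$$\max\{p,1-1/a\}<\alpha'<\alpha<(1+p)/2,$$
take $\omega$ from Proposition III.2(ii), and set
$$\eta=p/4,\qquad M=\lceil\delta^{-\alpha'}\rceil,\qquad\gamma=\eta\ell/M.$$
As $\theta\to0$, the quantities $\delta/\gamma$, $\delta^\alpha/\gamma$ and $M\delta^\alpha$ all tend to zero.

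Within a stage, measure time from its start. Use the coordinates of Proposition III.1 and the clock $\sigma(t)=\int_0^tw_1$, so that $dz_1/d\sigma=u$. With independent copies $H_j$ of $H$, define
$$b_0=\ell,\qquad h_j=\min\{\delta H_j,\,b_{j-1}/2\},\qquad b_j=b_{j-1}+\gamma-h_j,\qquad 1\le j\le M.$$
Let $h_{M+1}$ be independent and uniform on $[\ell,2\ell]$.

For $j=0,\dots,M$, the jammer sleeps on a closed *window* of duration $\omega\delta/2$, which opens when $\sigma=h_1+\dots+h_j$. The next stage starts, with fresh draws, when $\sigma=h_1+\dots+h_{M+1}$. We also call its first window the window $M+1$ of the current stage. The first stage starts at time zero.

We have $\gamma\le b_j\le(1+\eta)\ell$ and $\sum_{j\le M}h_j\le(1+\eta)\ell$. For small $\theta$, also $h_j\ge\delta$, so the windows are disjoint. A stage lasts at least $\ell/2$, and at most $8\ell$ when window $M+1$ is included. Every period therefore contains a whole stage, and hence a sleeping time of at least $\omega\delta^{1-\alpha'}/2$. Since $a(1-\alpha')<1$, this exceeds $\theta T$ for small $\theta$. Thus every realization is admissible.

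*Step 2.* A window contains at most one transmission. Let $\tau_j$ be its time in window $j$, or the end of that window if there is none. The input is constant on $[\tau_j,\tau_{j+1}[$, and
$$|\sigma(\tau_{j+1})-\sigma(\tau_j)-h_{j+1}|\le\omega\delta. \tag{9}$$
Let $\mathcal F_j$ be generated by the seed, the earlier stages and $h_1,\dots,h_j$. By causality, $\tau_j$, $z(\tau_j)$ and $u(\tau_j)$ are $\mathcal F_j$-measurable. Expectations of nonnegative variables below may be infinite.

**Claim V.2.** For small $\theta$,
$$\mathbb E\big[|x(\tau_{M+1})|^p\,\big|\,\mathcal F_0\big]\ge e^{-7p}|x(\tau_0)|^p.$$

*Proof of Claim V.2.* Write $y_j=z_1(\tau_j)$. For $j<M$ and $y_j\ne0$, apply Proposition III.2(ii) with $k=-\delta u(\tau_j)/y_j$ and $b=b_j/\delta$. Note that
$$b_{j+1}\ge(b_j+\gamma)(1-2\delta H_{j+1}/b_j)_+,$$
and that $h_{j+1}=\delta H_{j+1}$ wherever the right side is positive. Together with (9), this gives
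$$\mathbb E\big[b_{j+1}|y_{j+1}|^p\,\big|\,\mathcal F_j\big]\ge(b_j+\gamma)\big(1-C(\delta/b_j)^\alpha\big)|y_j|^p\ge b_j|y_j|^p. \tag{10}$$
The last inequality uses $\gamma\le b_j\le2\ell$ and $\delta^\alpha/\gamma\to0$. If $y_j=0$, then (10) is trivial.

For the last gap, we show that
$$\mathbb E\big[|y_{M+1}|^p\,\big|\,\mathcal F_M\big]\ge24^{-p}|y_M|^p. \tag{11}$$
We may assume that $y_M$ and $u(\tau_M)$ are nonzero, and put $g=-y_M/u(\tau_M)$. If $|g|\ge4\ell$, then $|y_{M+1}|\ge|y_M|/4$ by (9). Otherwise,
$$|y_{M+1}|\ge|y_M|\,\frac{(|h_{M+1}-g|-\omega\delta)_+}{4\ell}.$$
The variable $|h_{M+1}-g|$ stochastically dominates a uniform variable on $[0,\ell/2]$. The $p$-th moment of the fraction is therefore at least
$$8^{-p}\,\frac{(1-2\omega\delta/\ell)^{1+p}}{1+p}.$$
Since $1+p<3^p$, this proves (11) for small $\delta$.

Now condition on $\mathcal F_0$, and assume that $Z=|z(\tau_0)|>0$. Let $j_*$ be the first $j\le M$ with $|y_j|\ge Z/2$, and set $j_*=\infty$ if there is none.

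If $j_*=\infty$, then $|z(\tau_{M+1})|\ge Z/2$. This is clear when $|y_{M+1}|\ge Z/2$. Otherwise $|z_1|<Z/2$ on all of $[\tau_0,\tau_{M+1}]$, because $z_1$ is monotone between the $\tau_j$. The vector $z^+=(z_2,\dots,z_n)$ then starts with norm between $\sqrt3Z/2$ and $Z$, and satisfies $|\dot z^+|\le2|z^+|+Z$. In a time of at most $1/20$, it moves by less than $Z/5$, which proves the assertion.

Next, $\mathbb Eh_j\le\mathbb E\min\{\delta H,\ell\}\le C\delta^\alpha$ for $j\le M$. Since $M\delta^\alpha\to0$, Markov's inequality gives $\min_jb_j\ge(1-\eta)\ell$ with probability at least $1-\eta$.

On $\{j_*=j\}$, inequalities (10) and (11), with $b_M\le(1+\eta)\ell$, give
$$\mathbb E\big[|y_{M+1}|^p\,\big|\,\mathcal F_j\big]\ge\frac{b_j}{(1+\eta)\ell}\Big(\frac Z{48}\Big)^p.$$
Summing over all values of $j_*$, including infinity, we get
$$\mathbb E\big[|z(\tau_{M+1})|^p\,\big|\,\mathcal F_0\big]\ge\frac{(1-\eta)^2}{1+\eta}\Big(\frac Z{48}\Big)^p\ge\Big(\frac Z{48e}\Big)^p.$$
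Returning to the coordinates $x$ costs a factor $4^p$, and $192e<e^7$. •

*Step 3.* Number the stages $i=0,1,\dots$, and let $T_i\ge i\ell/2$ be the instant $\tau_0$ of stage $i$, in absolute time. We have $x(T_0)=e^{AT_0}x_0\ne0$, so Claim V.2 gives $\mathbb E|x(T_i)|^p\ge ce^{-7pi}$.

For $i\ge1$, the input is constant on each of the disjoint intervals $[T_i-\ell/4,T_i[$. Trajectories with constant input on an interval of this length form a finite-dimensional space. By homogeneity and compactness,
$$\int_{T_i-\ell/4}^{T_i}|x(t)|^p\,dt\ge c|x(T_i)|^p.$$
It follows that
$$\mathbb E\int_0^\infty e^{14pt/\ell}|x(t)|^p\,dt\ge c\sum_{i\ge1}e^{7pi}e^{-7pi}=\infty.$$
If the supremum in (ii) were finite, averaging over our random jammer would make this integral finite, because $\beta_0>14/\ell$. This proves (ii).

For the final assertion, note that $a\le2$ implies $a<2/(1-p)$ for every $p\in\,]0,1[$. By Jensen's inequality, rate $\beta$ in one moment implies rate $\beta$ in every lower moment, so $p\ge1$ is excluded as well. ∎

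**Remark V.3.** Randomization and moments below the first cannot be avoided. Letting $p\to1$ in (ii) shows that no exponent $a$ gives arbitrary rates in the first moment, in mean square, or with a deterministic strategy. On the other hand, (8) shows that our strategy uses gains that are only polynomial in $1/\theta$.

**Remark V.4.** The deterministic guarantee of [1] can be kept. For small $\theta$, we have $n\delta\le\theta T$ and the sampled plant is controllable. In the first period, send a deadbeat sequence at $0,\delta,\dots,(n-1)\delta$, followed by zero at $n\delta$. If one of these instants is jammed, send zero at the next opportunity. Then use Definition IV.3 from time $T$ on. This changes only $\Gamma$ in (i). Against the jammer of [1], the state surely vanishes from time $n\delta$ on, and $\delta=\theta T/n$ would already suffice.

**Remark V.5.** Part (i) extends to controllable multi-input plants. Let $\mathcal V_j$ be the $A$-invariant subspace reachable by the first $j$ inputs. Each nonzero quotient $\mathcal V_j/\mathcal V_{j-1}$ is controllable by input $j$ alone. Give each quotient a fixed share of the opportunities of a period, and treat the quotients in decreasing order of $j$, with the other inputs at zero. Those already treated stay negligible and perturb the next one negligibly, so the same estimates apply.

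## VI. Examples

Both examples are analytical. The first shows that the square law can decide stabilizability itself. The second shows that the exponent in Theorem V.1(ii) cannot be increased in general.

### A. Example 1: a repeated unstable pole

Let $n\ge2$, and consider $(\frac d{dt}-\mu)^ny=u$ with $x=(y,\dots,y^{(n-1)})$. Take $\mu\ge\beta_0$, where $\beta_0$ is the constant of Theorem V.1(ii) for the chain of $n-1$ integrators. Put
$$q=\Big(\frac d{dt}-\mu\Big)^{n-1}y,\qquad\xi=e^{-\mu t}\dot y.$$
Then $\dot q=\mu q+u$ and
$$\xi^{(n-1)}=e^{-\mu t}(\mu q+u).$$
The right side is constant between transmissions. For $x_0=(1,\mu,\dots,\mu^{n-1})$, it is zero before the first transmission, and $\xi(0)\ne0$.

Every $\delta$-strategy for this plant thus induces one for the chain. Moreover,
$$|x|\ge ce^{\mu t}|(\xi,\dots,\xi^{(n-2)})|.$$
By Theorem V.1, some positive moment of the state can be kept bounded, uniformly in $F$, for all small $\theta$ if and only if $a>2$.

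### B. Example 2: a scalar plant

Let $\dot x=\mu x+u$, $0<p<1$ and $a>2/(1-p)$. Choose $(1+p)/2<\alpha<1-1/a$. At every opportunity, send $u=-(\mu+K_j/T)x(t_j)$, where the $K_j$ are independent copies of $H$. Until the next opportunity,
$$x(t_j+h)=\big(1-K_jg(h)\big)x(t_j),\qquad g(h)=\frac1T\int_0^he^{\mu s}ds.$$
The gaps between opportunities lie in $[\delta,2T]$, and $ch\le g(h)\le Ch$ on $[0,2T]$. Each period contains at least $N^{1-1/a}-1$ opportunities. Proposition III.2(i) therefore gives
$$\mathbb E|x(t)|^p\le\Gamma\exp\big(-(cN^{1-1/a-\alpha}-C)\,t\big)|x_0|^p,$$
with $c,C$ independent of $\theta$. The rate tends to infinity as $\theta\to0$. For scalar plants, the critical exponent in the $p$-th moment is thus exactly $2/(1-p)$.

## VII. Conclusions and Future Work

An operator that senses the channel and randomizes in secret does not need the uninterrupted sleeping interval assumed in [1]. For single-input controllable plants of every order, arbitrarily fast decay in some positive moment is possible with a communication rate $\theta^{-a}/T$, as $\theta\to0$, exactly when $a>2$.

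The moment order given by our construction is small and has not been optimized. For $n\ge2$ and a prescribed $p<1$, we have proved the lower bound $2/(1-p)$, but the exact exponent remains open. Measurement noise and a converse for multi-input plants also remain to be studied.
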